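# The Mean of a Convolutional Conditional Neural Process Determines the Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A Convolutional Conditional Neural Process (ConvCNP) reports a mean and a variance at each target input, and so appears to discard both dependence and non-Gaussianity. We show that, for smooth noise-free data off the grid, the ideal model discards nothing, and that its mean alone is almost always enough. Two smooth, non-degenerate, stationary mixing fields on $\mathbb R^d$ with the same posterior means have the same law, unless they are Gaussian with proportional covariances. No form is assumed for the means. The result has a finite version: if the two-point marginals are not all Gaussian, context sets of at most $M\ge4$ points determine all $M$-point marginals. We also express the true predictive density in terms of the model's two outputs. On the grid, the identification fails.

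## 1 Introduction

Conditional neural processes (Garnelo et al., 2018) map a context set to a factorised Gaussian prediction. The ConvCNP (Gordon et al., 2020) makes this map translation equivariant and accepts inputs that lie off the grid. With unlimited data and capacity, maximum likelihood recovers the posterior mean and marginal variance of the data-generating process (Bruinsma et al., 2023).

Gordon et al. close by noting that samples from such a model are uncorrelated, and that autoregressive and latent-variable remedies have consistency problems. Later models enlarge the predictive family or change how it is sampled. We ask a question that comes before these remedies: *what information about the process is missing from the ideal ConvCNP?*

For a fixed context set, two moments say little about a distribution. A ConvCNP, however, supplies these moments for every context set, and off the grid a context point can be moved continuously. This couples the predictions strongly enough that even the variance becomes redundant. Our contributions are as follows.

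(i) We classify the pairs of smooth stationary mixing fields that share their posterior means. The only distinct pairs are rescalings of a Gaussian field.

(ii) We recover the true predictive density from the model's outputs, and show that the mean defines a flow that transports the true predictive quantiles.

(iii) We show that the theorem covers a broad class of non-Gaussian fields, and that it fails on the grid, without mixing, and for fields with jumps.

## 2 Background and Formal Problem Statement

**Notation.** Let $f$ be a real random field on $\mathbb R^d$. A context set $Z=(x_i,y_i)_{i=1}^n$ has distinct inputs and noise-free outputs. The *mean map* and *variance map* are

$$m_f(x\mid Z)=\mathbb E[f(x)\mid f(x_i)=y_i,\ i\le n],\qquad \sigma_f^2(x\mid Z)=\operatorname{Var}[f(x)\mid f(x_i)=y_i,\ i\le n].$$

For stationary $f$ both are translation equivariant. We call the pair the *ideal ConvCNP* of $f$.

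**Colliding inputs.** We need coordinates that remain non-degenerate when inputs meet. Write $x=(t,\ell)\in\mathbb R\times\mathbb R^{d-1}$, and call $\ell$ the *line* of $x$. A *design* is a list $x_1,\dots,x_n$ with repetitions allowed. Let $J_i$ be the divided difference of $f(\cdot,\ell_i)$ at the nodes $(t_k: k\le i,\ \ell_k=\ell_i)$.

For distinct inputs, $(J_1,\dots,J_n)$ is an invertible triangular linear function of $(f(x_1),\dots,f(x_n))$. When all inputs coincide, $J_i=\partial_t^{i-1}f(x)/(i-1)!$.

**Property 1 (Smoothness).** The field is stationary with $C^\infty$ paths, and $\mathbb E\sup_{|x|\le1}|Df(x)|^2<\infty$ for each partial derivative $D$ of any order, including zero.

**Property 2 (Non-degeneracy).** For every choice of lines, the functions

$$F_n(\mathbf t;w)=\mathbb P(J_n\le w_n\mid J_{<n}=w_{<n}),\qquad \mu_n(\mathbf t;w_{<n})=\mathbb E[J_n\mid J_{<n}=w_{<n}]$$

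have versions that are jointly $C^\infty$ in $\mathbf t=(t_1,\dots,t_n)$ and $w$. Each map $w_n\mapsto F_n$ is an increasing diffeomorphism from $\mathbb R$ onto $(0,1)$.

**Property 3 (Mixing).** For all $x_1,\dots,x_n$ and $y$, as $|x|\to\infty$,

$$\mathbb P(f(x)\le y\mid f(x_1),\dots,f(x_n))\to\mathbb P(f(0)\le y)\quad\text{in probability.}$$

A field with these three properties is called *regular*, and we always use the smooth versions. Property 3 says that predictions revert to the prior far from the data. Section 5 gives examples. The problem is to decide when two regular fields have the same ideal ConvCNP.

## 3 Identification from the Mean

Multiplying a centred Gaussian field by a constant leaves its mean map unchanged. Our main result says that this is the only ambiguity.

**Theorem 1.** Let $f$ and $\tilde f$ be regular fields on $\mathbb R^d$, and let $c=\mathbb Ef(0)$. Their mean maps agree on all non-empty context sets if and only if one of the following holds:

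(a) $f$ and $\tilde f$ have the same law;

(b) $f$ is Gaussian, and $\tilde f$ has the law of $c+\sqrt\tau\,(f-c)$ for some positive $\tau\ne1$.

Moreover, if the mean maps agree on non-empty context sets of at most $M$ points, where $M\ge4$, then either (a) holds for all $M$-point marginals, or (b) holds for all $(M-2)$-point marginals.

Thus, among regular fields, the mean map of a non-Gaussian field determines its variance map, its correlations and all of its higher-order structure. For a Gaussian field, the variance map adds one number. Taking $\tilde f=c+2(f-c)$ shows in particular that a regular field with affine mean map is Gaussian.

The proof is in Appendix A. It has four steps.

(i) As a target moves, its predictive quantiles move with a velocity given by the mean map. Sending the target to infinity shows that all predictive distribution functions of $f$ and $\tilde f$ differ by one and the same relabelling $\chi$ of quantile levels. This is where stationarity and mixing enter.

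(ii) If $\chi$ is not the identity, it provides a conserved quantity for a planar flow on the quantile levels of a value and its derivative.

(iii) Letting context points collide shows that this flow obeys Newton's equation. The resulting functional equation has a one-parameter family of solutions, and comparing two consecutive derivatives leaves only the Gaussian one.

(iv) The curvature of the mean at a context point then rules out nonlinear transformations of Gaussians.

## 4 Recovering the Process from a ConvCNP

Theorem 1 is a uniqueness statement. When the variance map is also available, the recovery is explicit.

Fix a context set $Z$, possibly empty, and a target $x=(t,\ell)$ that is not an input of $Z$. Put $Z^+=Z\cup\{(x,y)\}$ and $x_\delta=(t+\delta,\ell)$. Define the following functions of $(t,y)$:

$$v=\partial_\delta m_f(x_\delta\mid Z^+)\big|_{\delta=0},\qquad \bar a=\partial_\delta^2 m_f(x_\delta\mid Z^+)\big|_{\delta=0},\qquad \theta=\lim_{\delta\to0}\frac{\sigma_f^2(x_\delta\mid Z^+)}{\delta^2}.$$

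**Proposition 1.** Let $f$ be regular.

(i) Every quantile $T(t)$ of $f(x)$ given $Z$ solves $\dot T=v(t,T)$.

(ii) Suppose that the conditional variances of $J_n$ given $J_{<n}$ also have smooth positive versions. Then the true predictive density satisfies

$$p(y\mid x,Z)\ \propto\ \frac1{\theta(t,y)}\exp\int_0^y\frac{\bar a-\partial_tv-v\,\partial_yv}{\theta}(t,y')\,dy'. \tag{1}$$

**Densities.** By the chain rule, (1) gives every joint predictive density. These are the densities of $f$ itself, so they are consistent under permutation, marginalisation and conditioning.

**Samples.** Draw a value from the one-point marginal, place it far from the data, and move it to the target along the flow in (i). The flow preserves quantile levels. The Kolmogorov distance of the output from the true predictive therefore equals that between the marginal and the predictive at the starting point. This distance tends to zero in probability by Property 3, and it vanishes beyond a finite range of dependence. If the path crosses a context input, Lemma 1 continues the flow in divided-difference coordinates.

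## 5 Examples and Counterexamples

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, write $\alpha(\mathcal A,\mathcal B)$ for the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$.

**Proposition 2.** Let $f_0$ be a stationary field with smooth paths, such that $\sup_{|x|\le1}|Df_0|$ has all moments for each derivative $D$. Suppose that $\alpha(\sigma(f_0(x_1),\dots,f_0(x_n)),\sigma(f_0(x)))\to0$ as $|x|\to\infty$, for all $x_1,\dots,x_n$. Let $\zeta$ be an independent stationary Gaussian field whose covariance is smooth, integrable and non-zero. Then $f_0+\zeta$ is regular and satisfies the hypothesis of Proposition 1(ii).

An arbitrarily small Gaussian perturbation with the exponentiated-quadratic kernel therefore makes any such $f_0$ regular. The next three examples show what happens when an assumption is removed.

**On the grid.** Take a non-zero smooth bump $b\ge0$ supported in a ball of radius $1/3$. Let $\zeta$ be white noise convolved with $b$, and let $f_0$ be an independent centred Poisson process convolved with $b$. Both $\zeta+f_0$ and $\zeta-f_0$ are regular. On $\mathbb Z^d$ both are i.i.d., with equal means and variances and opposite non-zero third cumulants. Their ideal on-the-grid ConvCNPs coincide, although their laws on the grid differ.

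**Without mixing.** Multiply a centred regular Gaussian field by an independent random scalar in $[1,2]$. Properties 1 and 2 persist, and the mean map does not depend on the law of the scalar.

**With jumps.** Let $f$ be constant between the points of a Poisson process on $\mathbb R$, with i.i.d. values drawn from a positive density. Ties reveal which context points share an interval. A target either repeats a context value or takes a fresh one, with probabilities that do not depend on the density. The ideal ConvCNP therefore depends on the density only through its first two moments.

## 6 Related Work and Discussion

**Neural processes.** Foong et al. (2020) study prediction maps of stationary processes and add a latent variable to the ConvCNP. The closest result on what a Gaussian CNP retains is due to Bruinsma et al. (2023). They prove that the ideal CNP, run autoregressively, is at least as close to the truth in KL divergence as the best Gaussian prediction. The autoregressive law is in general neither exact nor consistent. Young (2026) studies which prediction maps various architectures can represent, whereas we study what the optimal map determines. Abu Hamad and Rosenbaum (2025) train a velocity field to produce dependent samples. The velocity in Proposition 1 is already contained in the mean.

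**Characterisation by conditional moments.** Linear regressions are classically associated with Gaussian mixtures (Vershik, 1964; Hardin, 1982). Identification from two conditional moments has been studied by Plucińska (1983), by Szabłowski (1989) for differentiable processes, and by Bryc (2001) on the integers. To our knowledge, these results prescribe the moments in advance, typically as linear and quadratic functions. Theorem 1 compares two unknown fields with an arbitrary common mean map.

**Identities for densities.** Under Gaussian observation noise of known variance, Tweedie's formula recovers a density from a posterior mean (Efron, 2011; Manor and Michaeli, 2024). It has no content for noise-free data. Equation (1) is a conditional form of the Jeans equation of stellar dynamics, and for empty $Z$ it is the formula of Pope and Ching (1993). The continuity equation and the conditional quantile coordinates (Rosenblatt, 1952) used below are also standard. The new part is the rigidity argument of Appendices A.2–A.4.

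**Limitations.** Our results concern exact conditional moments of smooth scalar fields. They give no error bound for a trained network, and (1) differentiates the model where inputs collide. Quantitative stability, vector outputs and fields of low smoothness are not treated here.

## A Theoretical Results and Proofs

We first construct the relabelling $\chi$ (Lemmas 1 and 2). Assuming it is not the identity, we describe a planar flow (Lemmas 3 and 4) and solve the associated functional equation (Lemma 5). We then show that the conditional laws are Gaussian (Lemma 6), pass to joint laws (Lemma 7), and prove Theorem 1.

Throughout, $f$ and $\tilde f$ are regular, and their mean maps agree on non-empty context sets of at most $M\ge4$ points. A tilde marks an object belonging to $\tilde f$. Designs with distinct inputs are dense for each choice of lines, so continuity gives

$$\mu_n=\tilde\mu_n\qquad(2\le n\le M+1) \tag{2}$$

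for all designs.

Let $p_n=\prod_{i\le n}\partial_{w_i}F_i>0$ be the density of $J_{\le n}$. Let $T_n(\mathbf t;w_{<n},\cdot)$ be the inverse of $F_n$ in its last argument; it is jointly smooth. The Hermite–Genocchi formula bounds the $\mathbf t$-derivatives of divided differences by local suprema of derivatives of $f$. Property 1 therefore justifies each differentiation under an expectation below.

### A.1 Transport of Quantiles

Let $v_n$ denote $\mu_{n+1}$ for the design extended by repeating $x_n$. For that design, $J_{n+1}=\partial_{t_n}J_n$.

**Lemma 1.** We have $\partial_{t_n}F_n+v_n\,\partial_{w_n}F_n=0$. Equivalently, $\partial_{t_n}T_n=v_n(\mathbf t;w_{<n},T_n)$.

*Proof.* For a test function $\varphi\in C_c^\infty(\mathbb R^n)$,

$$\partial_{t_n}\mathbb E\varphi(J_{\le n})=\mathbb E[\partial_n\varphi(J_{\le n})\,v_n].$$

Hence $\partial_{t_n}p_n+\partial_{w_n}(p_nv_n)=0$. Since $p_{n-1}$ does not depend on $t_n$ or $w_n$, the expression $\partial_{t_n}F_n+v_n\partial_{w_n}F_n$ is independent of $w_n$.

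Multiply this expression by $p_{n-1}$. Integrate over $t_n$ in a compact interval $I$, over $w_{<n}$ in a ball, and over $w_n\in[N,N+1]$. The result does not depend on $N$. As $N\to\infty$, the first term tends to zero because $F_n\to1$ boundedly. The second tends to zero because

$$\int_I\int|v_n|\,p_n\,dw\,dt_n\le\int_I\mathbb E|J_{n+1}|\,dt_n<\infty.$$

The interval and the ball were arbitrary, so the continuous expression vanishes. ∎

By stationarity, $F_1$ does not depend on the input. Define the diffeomorphism $\chi=\tilde F_1\circ F_1^{-1}$ of $(0,1)$.

**Lemma 2.** For every design of size $n\le M$, we have $\tilde F_n=\chi\circ F_n$. Moreover, $\chi(1-\alpha)=1-\chi(\alpha)$.

*Proof.* By (2), $v_n=\tilde v_n$. Lemma 1 then shows that the continuous function

$$\chi_n(\alpha)=\tilde F_n(\mathbf t;w_{<n},T_n(\mathbf t;w_{<n},\alpha))$$

does not depend on $t_n$.

Fix distinct $x_1,\dots,x_{n-1}$. For large $t_n$ and given $J_{<n}$, the variable $J_n$ is an increasing affine function of $f(x_n)$. This function is the same for both fields. Thus

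$$\mathbb P(\tilde f(x_n)\le y\mid\tilde J_{<n}=w_{<n})=\chi_n\big(\mathbb P(f(x_n)\le y\mid J_{<n}=w_{<n})\big).$$

The laws of $J_{<n}$ and $\tilde J_{<n}$ are equivalent to Lebesgue measure. By Property 3 and a diagonal argument, there is a sequence $t_n\to+\infty$ along which both probabilities converge, for all rational $y$ and almost every $w_{<n}$. In the limit, $\tilde F_1(y)=\chi_n(F_1(y))$, so $\chi_n=\chi$. Continuity extends this to all $w_{<n}$ and all designs.

Now take two inputs on one line and let $t_2\to-\infty$. Then $J_2=(f(x_2)-J_1)/(t_2-t_1)$ is decreasing in $f(x_2)$. The same argument gives $1-\tilde F_1(y)=\chi(1-F_1(y))$. ∎

If $\chi$ is the identity, all $M$-point marginals agree. **In Lemmas 3–6 we assume that it is not.** Then $u=\log\chi'$ is non-constant, and $u(1-\alpha)=u(\alpha)$.

### A.2 A Planar Flow with a Conserved Quantity

A *base* is a design of size $j$, with $0\le j\le M-2$, together with values $J_{\le j}=w$. Fix a base and a line $\ell$. Let $g(t)$ be the variable $J_{j+1}$ obtained by appending $(t,\ell)$. Appending this input a second and a third time gives $J_{j+2}=g'(t)$ and $J_{j+3}=g''(t)/2$.

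Write $a$ and $b$ for the values of $g(t)$ and $g'(t)$. For the designs just described, set

$$\alpha=F_{j+1},\qquad\beta=F_{j+2},\qquad v(t,a)=\mu_{j+2},\qquad A(t,a,b)=2\mu_{j+3},\qquad z=b-v.$$

For each $t$, the map $(a,b)\mapsto(\alpha,\beta)$ is a diffeomorphism from $\mathbb R^2$ onto $(0,1)^2$. Its Jacobian $\pi$ is the conditional density of $(g(t),g'(t))$. The words *even* and *odd* refer to the reflection $\beta\mapsto1-\beta$ at fixed $t$ and $\alpha$.

Differentiating $\mathbb E\varphi(J_{\le j},g(t),g'(t))$ in $t$ gives

$$\partial_t\pi+\partial_a(b\pi)+\partial_b(A\pi)=0.$$

Thus the vector field $V=\partial_t+b\,\partial_a+A\,\partial_b$ preserves the volume $\pi\,dt\,da\,db=dt\,d\alpha\,d\beta$. By (2), the density $\tilde\pi$ satisfies the same equation. By Lemma 2, $\tilde\pi=\pi\,e^{u(\alpha)+u(\beta)}$. Hence $V$ annihilates $u(\alpha)+u(\beta)$.

In the coordinates $(t,\alpha,\beta)$, write $V=\partial_t+R$ with $R=R^\alpha\partial_\alpha+R^\beta\partial_\beta$. We have shown that

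$$\partial_\alpha R^\alpha+\partial_\beta R^\beta=0,\qquad R^\alpha u'(\alpha)+R^\beta u'(\beta)=0. \tag{3}$$

Lemma 1 gives

$$R^\alpha=V\alpha=z\,\partial_aF_{j+1},\qquad\text{that is,}\qquad Ra=z. \tag{4}$$

Put $q=|u-u(\tfrac12)|$ and $S=q(\alpha)+q(\beta)$.

**Lemma 3.**

(i) The function $q$ is smooth, has positive derivative on $(\frac12,1)$, and maps $[\frac12,1)$ onto $[0,\infty)$.

(ii) For each base and each $t$, the level sets of $S$ are connected. There is a positive function $\Omega$ such that, away from the centre $(\frac12,\frac12)$,

$$R=\Omega(S)\big(q'(\beta)\,\partial_\alpha-q'(\alpha)\,\partial_\beta\big).$$

(iii) The function $z$ is odd, and the even part of $A$ is $\partial_tv+v\,\partial_av+Rz$.

*Proof.* Choose $\alpha$ with $u'(\alpha)\neq0$. If $u'(\beta)=0$, then (3) and (4) give $z(\alpha,\beta)=0$. Since $z$ is strictly increasing in $\beta$, the function $u'$ has at most one zero. By symmetry, that zero is $\frac12$. It follows that $u-u(\frac12)$ has constant sign, that $q'>0$ on $(\frac12,1)$, and that $z(\alpha,\frac12)=0$ for every $\alpha$. Let $\bar q=\sup q$.

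By (3), $R=(\partial_\beta H)\partial_\alpha-(\partial_\alpha H)\partial_\beta$ for a smooth function $H$ on the square, and $dH\wedge dS=0$. Since $dS\ne0$ away from the centre, $H$ is constant on each connected level curve of $S$. In the quadrant $[\frac12,1)^2$, the level sets are line segments in the coordinates $(q(\alpha),q(\beta))$. Hence $H=H_0(S)$ there. Also $H_0'>0$ on $(0,2\bar q)$, because $R^\alpha>0$ for $\beta>\frac12$.

Suppose that $\bar q<\infty$, and take the empty base. Whenever $\alpha>\frac12$ and $q(\alpha)>\bar q/2$,

$$\int_{1/2}^1R^\alpha\,d\beta\ \ge\ H_0(3\bar q/2)-H_0(\bar q)>0.$$

The corresponding values of $a$ fill a half-line. By (4), however, the left side is at most $p_1(a)\,\mathbb E[\,|g'-v|\mid g=a]$ for almost every $a$. This bound is integrable over $a\in\mathbb R$, a contradiction. So $\bar q=\infty$, which proves (i).

Each positive level set of $S$ is now a closed curve. Therefore $H=H_0(S)$ on the whole square, and (ii) holds with $\Omega=H_0'$.

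By (ii), $R^\alpha$ is odd and $R^\beta$ is even. Hence $z$ is odd and $Rz$ is even. Finally,

$$A=Vb=Vv+Vz=\partial_tv+(v+z)\,\partial_av+\partial_tz+Rz.$$

Here $\partial_tv$ is taken at fixed $a$, and $\partial_tz$ is taken at fixed $(\alpha,\beta)$. The latter is odd, so (iii) follows. ∎

Call a base *anchored* at $t$ if its last input is $(t,\ell)$.

**Lemma 4.** If the base is anchored at $t$, then $Rz$ depends only on $a$ at that value of $t$.

*Proof.* Consider designs of size $j+2$ whose last three inputs lie on $\ell$, and let $t_j,t_{j+1},t_{j+2}$ vary freely. For fixed $w_{\le j+1}$ and $\beta$, put

$$\Sigma=T_{j+2}(\beta)+T_{j+2}(1-\beta)-2T_{j+2}(\tfrac12).$$

On the plane $t_{j+2}=t_{j+1}$, the conditional law of $J_{j+2}$ is symmetric by Lemma 3(iii). So $\Sigma=0$ there.

Interchanging $t_j$ and $t_{j+1}$ leaves $J_{j+2}$ unchanged and transforms $J_{\le j+1}$ by an invertible linear map. The conditional law is therefore also symmetric on the plane $t_{j+2}=t_j$, and $\Sigma=0$ there as well.

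A smooth function vanishing on two transverse planes has zero gradient on their intersection. Thus $\partial_{t_{j+2}}\Sigma=0$ when all three nodes equal $t$. At that point, Lemma 1 gives $\partial_{t_{j+2}}T_{j+2}=A/2$. Hence

$$A(\alpha,\beta)+A(\alpha,1-\beta)=2A(\alpha,\tfrac12).$$

The even part of $A$ is independent of $\beta$, and Lemma 3(iii) completes the proof. ∎

### A.3 The Functional Equation

Let $k>0$ be the derivative of the inverse of $q:(\frac12,1)\to(0,\infty)$. It does not depend on the base. For a given base and $t$, let $a_0$ be the conditional median of $g(t)$. Define $W$ by $a=a_0+W(q(\alpha))$ for $\alpha\ge\frac12$. Write $\Phi$ for the standard normal distribution function. Below, $\propto$ denotes equality up to a positive constant.

**Lemma 5.** There is $\gamma>0$ such that $q(\Phi(\xi))=\xi^2/(2\gamma)$. For every anchored base, $W(r)\propto\sqrt r$.

*Proof.* Fix an anchored base. By (4) and Lemma 4, in the coordinates $(a,z)$ we have

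$$R=z\,\partial_a+G(a)\,\partial_z$$

for a smooth function $G$. This field preserves $da\,dz$. It also preserves $d\alpha\,d\beta=\pi\,da\,dz$, so $R\pi=0$. In addition, it annihilates the energy $z^2/2-\int_{a_0}^aG$. By Lemma 3(ii), both conserved quantities are functions of $S$:

$$\pi=\pi_0(S),\qquad z^2/2-\int_{a_0}^aG=\kappa(S).$$

Setting $\alpha=\frac12$ shows that $\kappa$ is smooth on $(0,\infty)$, with $\kappa'>0$, $\kappa(0)=0$ and $\kappa(\infty)=\infty$.

In the quadrant $\alpha,\beta>\frac12$, use the coordinates $r=q(\alpha)$ and $s=q(\beta)$. Evaluating the energy at $\beta=\frac12$ gives $-\int_{a_0}^aG=\kappa(r)$. Hence

$$z^2/2=\kappa(r+s)-\kappa(r). \tag{5}$$

In these coordinates, the identity $d\alpha\,d\beta=\pi\,da\,dz$ reads

$$k(r)\,k(s)\,z=\pi_0(r+s)\,\kappa'(r+s)\,W'(r). \tag{6}$$

*Solving for $\kappa$.* Put $\rho=r+s$. Square (6), substitute (5), take logarithms, and apply $\partial_\rho\partial_r$. This yields

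$$\frac{\kappa'(\rho)\,\kappa'(r)}{(\kappa(\rho)-\kappa(r))^2}=2(\log k)''(\rho-r).$$

Subtract $(\rho-r)^{-2}$ and let $\rho\downarrow r$. By Taylor expansion, the left side tends to one sixth of the Schwarzian derivative

$$\frac{\kappa'''}{\kappa'}-\frac32\Big(\frac{\kappa''}{\kappa'}\Big)^2$$

at $r$. The limit of the right side depends only on $k$. The Schwarzian is therefore a constant $c_0$, and it is the same for all anchored bases.

The function $Y=(\kappa')^{-1/2}$ solves $Y''+\frac{c_0}2Y=0$. It is positive on $(0,\infty)$, and $\int_1^\infty Y^{-2}=\infty$. Positivity excludes $c_0>0$. If $c_0=0$, the two conditions force $Y$ to be constant. If $c_0<0$, they force the coefficient of the growing exponential to vanish. Thus

$$\kappa\propto L,\qquad L(s)=\int_0^se^{\lambda s'}\,ds',\qquad\lambda=\sqrt{-2c_0}\ge0.$$

By (5),

$$z\propto e^{\lambda r/2}L(s)^{1/2}. \tag{7}$$

*Solving for $k$ and $W$.* By (6) and (7), the product of $k(r)e^{\lambda r/2}/W'(r)$ and $k(s)L(s)^{1/2}$ is a function of $r+s$. The logarithmic derivatives of the two factors therefore equal a common constant, which we call $-\gamma$. Consequently,

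$$k(s)\propto e^{-\gamma s}L(s)^{-1/2},\qquad W'(r)\propto e^{\lambda r/2}L(r)^{-1/2}. \tag{8}$$

*Comparing consecutive derivatives.* Take an anchored base of size one. Extend it by repeating its input, with a value $a>a_0$. The new base is anchored and has size $2\le M-2$. Its variable "$a$" is the old variable $b$, whose displacement from its median is $z$.

By (7), the function $W^+$ of the new base satisfies $W^+\propto L^{1/2}$. Hence

$$(W^+)'(s)\propto e^{\lambda s}L(s)^{-1/2}.$$

On the other hand, (8) applied to the new base gives

$$(W^+)'(s)\propto e^{\lambda s/2}L(s)^{-1/2}.$$

Therefore $\lambda=0$.

Now (8) gives $W(r)\propto\sqrt r$ and $k(s)\propto s^{-1/2}e^{-\gamma s}$. Since $\int_0^\infty k=\frac12$, we have $\gamma>0$. For $\alpha>\frac12$,

$$\alpha=\tfrac12+\int_0^{q(\alpha)}k=\Phi\big(\sqrt{2\gamma q(\alpha)}\big).$$

The case $\alpha<\frac12$ follows by symmetry. ∎

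### A.4 Proof of Theorem 1

Put $\xi=\Phi^{-1}(\alpha)$ and $\eta=\Phi^{-1}(\beta)$. Given the base, these are independent standard normal variables under $f$.

Under $\tilde f$, Lemma 2 shows that $\alpha$ and $\beta$ are independent with density $\chi'$. By Lemma 5, $\chi'(\Phi(\xi))\propto\exp(\pm\xi^2/(2\gamma))$. Hence, under $\tilde f$, the variables $\xi$ and $\eta$ are independent $\mathcal N(0,\tau)$. Here $\tau\ne1$ depends only on $\chi$.

**Lemma 6.** For every base of size $j\le M-3$ and every $t$, the conditional law of $g(t)$ under $f$ is Gaussian. Under $\tilde f$ it is Gaussian with the same mean and $\tau$ times the variance.

*Proof.* Write $a=T(\xi)$, where $T'>0$. We show that $T$ is affine.

By Lemmas 3(ii) and 5, away from the origin,

$$R=\omega(\xi^2+\eta^2)\,(\eta\,\partial_\xi-\xi\,\partial_\eta)$$

for a positive function $\omega$. Hence $z=Ra=\omega(\xi^2+\eta^2)\,\eta\,T'(\xi)$.

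Extend the base by the input $(t,\ell)$ with value $T(0)$. The new base is anchored and has size at most $M-2$. Lemma 5 applied to it shows that $z\propto\eta$ when $\xi=0$ and $\eta>0$. Thus $\omega$ is constant, and

$$Rz=\omega^2\big(\eta^2T''(\xi)-\xi T'(\xi)\big).$$

By Lemma 3(iii), there is a function $A_0$ such that

$$A=A_0(\xi)+\omega^2\eta^2T''(\xi)+(\text{a function odd in }\eta). \tag{9}$$

Next, $g''(t)/2$ is the derivative in $t'$ of the divided difference $g[t,t']$ at $t'=t$. Differentiating against test functions of $J_{\le j+1}$ gives

$$\mathbb E[g''(t)\mid J_{\le j+1}]=2\,\partial_{t_{j+2}}\mu_{j+2}\big|_{t_{j+2}=t}.$$

By (2), this function is the same for both fields. By the tower property, for almost every $(w,a)$ the function $A$ is integrable in $\eta$ against both $\mathcal N(0,1)$ and $\mathcal N(0,\tau)$, and the two integrals are equal.

Substituting (9) gives $(1-\tau)\,\omega^2T''(\xi)=0$ almost everywhere. Since $T''$ is continuous in $(w,\xi)$, it vanishes identically. ∎

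The last lemma belongs to the classical theory of normal conditionals (Arnold et al., 1999). We include a proof.

**Lemma 7.** Let a random vector have a smooth positive density $p$. Suppose that each coordinate, given any subset of the others, is Gaussian. Then the vector is Gaussian.

*Proof.* The case of one coordinate is immediate. In general, $\log p$ is quadratic in each variable separately, so it is a polynomial by Lagrange interpolation.

Fix $i\ne j$ and hold all other coordinates fixed. Write

$$\log p=-\tfrac12P_2(y_i)\,y_j^2+P_1(y_i)\,y_j+P_0(y_i),$$

where the $P$'s are polynomials of degree at most two and $P_2>0$. Integrating out $y_j$ must leave a Gaussian density in $y_i$. Therefore

$$-\tfrac12\log P_2+P_1^2/(2P_2)+P_0$$

is quadratic. So $\log P_2$ is a rational function, which forces $P_2$ to be constant. Then $P_1^2$ has degree at most two, so $P_1$ is affine.

It follows that each $\partial_j^2\log p$ is independent of every coordinate, and that each pair of coordinates is conditionally bivariate Gaussian. In particular,

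$$(\partial_i\partial_j\log p)^2<(\partial_i^2\log p)(\partial_j^2\log p).$$

The mixed derivatives are thus bounded polynomials, and so they are constant. Hence $\log p$ is quadratic. ∎

*Proof of Theorem 1.* We begin with the finite statement. If $\chi$ is the identity, Lemma 2 gives equality of all $M$-point marginals.

Otherwise, apply Lemma 6 to designs with distinct inputs. Each value of $f$, given at most $M-3$ other values, is Gaussian. By Lemma 7, all $(M-2)$-point marginals of $f$ are Gaussian. The successive conditional laws of $\tilde f$ have the same means and $\tau$ times the variances. These are the conditional laws of $c+\sqrt\tau(f-c)$, which proves the finite statement.

Neither $\chi$ nor $\tau$ depends on $M$. If the mean maps agree on all non-empty context sets, letting $M\to\infty$ gives (a) or (b).

Conversely, (a) clearly implies equal mean maps. So does (b), because Gaussian conditional means are unchanged when the covariance is multiplied by a constant. ∎

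## B Proofs for Sections 4 and 5

*Proof of Proposition 1.* Given $Z^+$, the value $f(x_\delta)$ is an affine function of the next divided difference. Its coefficient is a polynomial in $\delta$ with a simple zero at $\delta=0$. By Property 2, the functions $v$ and $\bar a$ are therefore well defined and smooth. Differentiating against test functions identifies them as

$$v=\mathbb E[\partial_tf(x)\mid Z^+],\qquad\bar a=\mathbb E[\partial_t^2f(x)\mid Z^+].$$

The proof of Lemma 1, with $f(x)$ in place of $J_n$, gives (i).

Under the hypothesis of (ii), $\theta=\operatorname{Var}[\partial_tf(x)\mid Z^+]$ is smooth and positive. Let $\varphi$ be a test function of the context values and of $f(x)$. Then $\mathbb E[\varphi\,(\partial_tf(x)-v)]=0$ for each admissible $t$. Differentiating in $t$ and conditioning on $Z^+$ gives

$$\mathbb E[\theta\,\partial_y\varphi]+\mathbb E[\varphi\,(\bar a-\partial_tv-v\,\partial_yv)]=0.$$

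Hence $\partial_y(p\theta)=p\,(\bar a-\partial_tv-v\,\partial_yv)$, which integrates to (1). ∎

*Proof of Proposition 2.* A stationary Gaussian field with smooth covariance has smooth paths, and the local suprema of its derivatives have all moments. This gives Property 1.

The functionals $J_1,\dots,J_n$ of any design are linearly independent distributions with finite support. The Fourier transform of a non-zero linear combination of them is a non-zero entire function. The spectral density of $\zeta$ is continuous, and positive on some open set. It follows that the covariance matrix of $J_{\le n}$ for $\zeta$ is positive definite. It is also smooth in $\mathbf t$.

Conditionally on $f_0$, the vector $J_{\le n}$ for $f_0+\zeta$ is therefore a non-degenerate Gaussian. Thus $p_{n-1}$, $p_{n-1}F_n$, and the first two conditional moments multiplied by $p_{n-1}$ are expectations over $f_0$ of explicit Gaussian expressions. Their derivatives in $(\mathbf t,w)$ are locally dominated by polynomials in local suprema of derivatives of $f_0$. These expectations are consequently smooth. Every conditional density is a mixture of non-degenerate Gaussian densities, so it is positive and has positive variance. This proves Property 2 and the hypothesis of Proposition 1(ii).

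The covariance of $\zeta$ is integrable and uniformly continuous, so it tends to zero at infinity. For distinct $x_1,\dots,x_n$, the joint law of $(\zeta(x_1),\dots,\zeta(x_n))$ and $\zeta(x)$ therefore converges in total variation to the product law. For independent pairs of $\sigma$-fields, the $\alpha$-coefficient of the joined pair is at most the sum of the two coefficients (Bradley, 2005, Theorem 5.1). Hence the coefficient for $f_0+\zeta$ tends to zero. Property 3 follows from the bound $\mathbb E|\mathbb P(B\mid\mathcal A)-\mathbb P(B)|\le2\alpha(\mathcal A,\mathcal B)$ for $B\in\mathcal B$. ∎
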